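\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\LS}{\hat{L}_S}
\newcommand{\dd}{\mathbf{d}}

\title{Optimal PAC-Bayes risk certificates for neural networks\\ from a prior drawn in rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Risk certificates for neural networks are commonly obtained by drawing the centre of a Gaussian prior at random and training a diagonal Gaussian posterior near it. This paper determines how far such certificates can be improved by drawing the centre in $T$ rounds, with training on the whole sample between rounds. The certificate remains valid and its penalty keeps a closed form. Suppose that the networks with a given empirical risk have prior mass $e^{-k}$. We prove that, for ReLU networks and the zero-one loss, the worst-case penalty needed to reach that risk is
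\[
\Psi_T\big((1\pm o(1))k\big),\qquad \Psi_T(k)=\tfrac T2\big(e^{2k/T}-1\big),
\]
uniformly in $T$, provided that $k$ is large compared with the depth times the logarithm of the network size. A single round can therefore be exponentially worse than the optimal posterior, whatever the training objective. With enough rounds, Gaussian posteriors approach the best PAC-Bayes-kl certificate over all posteriors, on every sample. For posteriors that tolerate weight noise of relative variance $\varepsilon$, about $\log(1/\varepsilon)$ rounds bring the penalty within a constant factor of their KL divergence, in any dimension and for any loss.
\end{abstract}

\section{Introduction}

A risk certificate is an upper bound on the true risk of a model that can be computed from its training data. For neural networks, a standard way to obtain one is to centre a Gaussian prior at a random initialization, train a diagonal Gaussian posterior, and evaluate a PAC-Bayes bound \citep{dr17,perez}. Gaussians are used because they can be sampled exactly and their KL divergence is explicit.

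\citet{source} refined this pipeline with tighter relaxations of Maurer's bound and with objectives that target the zero-one certificate. Their experiments suggest that little more can be gained from the objective: once the weight of the KL term is tuned, three different objectives give the same certificate on MNIST. They also found that the certificate barely changes with the random seed. They read this as evidence that good solutions are spread over the whole weight space while the KL term keeps training close to the starting point, and concluded that better certificates should be possible.

This paper quantifies how much better. A prior with a random centre splits the variance of the weights in two parts, one drawn before training and one drawn afterwards. We split it in $T+1$ parts and let the learner move before each draw. Early moves are long and cheap, and later ones correct the noise that has been drawn in between. The benchmark is the best certificate that any posterior, Gaussian or not, achieves against the overall prior law of the weights. The contributions are the following:

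\begin{itemize}
\item A learner that reproduces any posterior, up to weight noise of variance $\varepsilon$, using only shifts of Gaussian means. Its expected penalty is at most $(\lambda-1)/\log\lambda$ times the KL divergence of that posterior, where $\lambda=\varepsilon^{-1/(T-1)}$. This factor is asymptotically sharp.
\item A proof that this learner approaches the optimal zero-one certificate of every ReLU network, with no margin or flatness assumption.
\item A matching lower bound for every $T$, which also covers learned diagonal variances. It gives problems where the optimal certificate is $O(\log n/n)$ and every one-round certificate is at chance level, and it shows that each additional round can make a vacuous certificate tend to zero.
\end{itemize}

The results describe which certificates are attainable. We make no claim about the running time of the optimal learner, and we report no experiments.

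\section{Risk certificates with a randomly centred prior}

Let $S$ be an i.i.d.\ sample of size $n\ge 8$, and let $h_\theta$ be a classifier with weights $\theta\in\R^D$. For a loss with values in $[0,1]$, write $L(\theta)$ and $\LS(\theta)$ for the true and empirical risks, and $L(Q)$ and $\LS(Q)$ for their averages under a distribution $Q$. A Gaussian is denoted by $\G(m,\Sigma)$. The divergence between Bernoulli distributions is $\kl(p\|q)$, and
\[
\kl^{-1}(p,K)=\max\{q\in[0,1]:\kl(p\|q)\le K\}.
\]
This function is nondecreasing in both arguments, and it is jointly concave because $\kl$ is jointly convex. For a confidence level $1-\delta$, an empirical risk $p$ and a penalty $c$, define
\[
B(p,c)=\kl^{-1}\left(\min\{p,1\},\ \frac{\max\{c,0\}+\log(2\sqrt n/\delta)}{n}\right).
\]

We fix the reference prior $P=\G(0,I_D)$, absorbing layerwise scales in the parametrization. The bound of \citet{maurer} states that, with probability at least $1-\delta$, every posterior $Q^*$ satisfies
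\begin{equation}\label{eq:maurer}
L(Q^*)\le B\big(\LS(Q^*),\KL(Q^*\|P)\big).
\end{equation}
The \emph{optimal certificate} is the infimum of the right-hand side over all $Q^*$.

\subsection{Earlier approaches to the optimal certificate}

\paragraph{Richer posteriors.} The right-hand side of \eqref{eq:maurer} is minimized within the family of Gibbs posteriors. \citet{pitas} and \citet{ujvary} give experimental evidence that diagonal Gaussians fall short of it. The latter estimate the Gibbs certificate by Hamiltonian Monte Carlo, and \citet{mmp} study Langevin approximations. Estimates of this kind rely on the accuracy of the sampler. \citet{picard} show that the optimal certificate is governed by the prior mass of good predictors, a quantity that already appears in \citet{mcallester}.

\paragraph{Moving the prior.} The prior can be trained on part of the sample \citep{perez}, also recursively \citep{wu}. It can be trained on the whole sample at a price set by differential privacy \citep{dr18a,dr18b}. Noisy iterative algorithms can be charged for the divergence of their whole trajectory \citep{mou}. These works establish valid bounds. To our knowledge, they do not show that a given number of Gaussian steps reaches the optimal certificate, or how many steps are necessary.

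\subsection{Drawing the centre in rounds}

A \emph{schedule} is a list of positive variances $v_0,\dots,v_T$ with sum $1$. It may be random, but it is independent of $S$. Let $p_j=\G(0,v_jI)$ and $m_0=0$. A \emph{$T$-round learner} sees $S$ and the schedule, may use private randomness, and proceeds as follows.
\begin{enumerate}
\item For $j=0,\dots,T-1$, it chooses a nondegenerate diagonal Gaussian $q_j$. Then $z_j\sim q_j$ is drawn and revealed, and $m_{j+1}=m_j+z_j$.
\item The prior is set to $Q_0=\G(m_T,v_TI)$, and the learner chooses a diagonal Gaussian posterior $Q$.
\end{enumerate}
Its \emph{penalty} is
\begin{equation}\label{eq:penalty}
C=\Lambda+\KL(Q\|Q_0),\qquad \Lambda=\sum_{j<T}\log\frac{q_j(z_j)}{p_j(z_j)}.
\end{equation}
The usual pipeline is the case $T=1$ and $q_0=p_0$, for which $\Lambda=0$. For weights with fan-in $n_{in}$, the prior of \citet{source} corresponds, after rescaling, to $v_1=\sigma^2/(\sigma^2+1/n_{in})$.

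\begin{proposition}\label{prop:valid}
For any $T$-round learner, $L(Q)\le B(\LS(Q),C)$ with probability at least $1-\delta$ over the sample and the run.
\end{proposition}
\begin{proof}See Appendix \ref{app:upper}.\end{proof}

This proposition is an instance of the known disintegration argument \citep{blanchard,catoni,rivasplata}. It applies to a single run of any learner, so inaccurate training affects the tightness of the certificate but not its validity.

A \emph{shift learner} changes only the means: $q_j=\G(s_j,v_jI)$ and $Q=\G(m_T+s_T,v_TI)$. From here on, $\E$ denotes expectation over the run for a fixed sample, unless stated otherwise. For a shift learner,
\begin{equation}\label{eq:energy}
\E C=\sum_{j=0}^T\frac{\E\|s_j\|^2}{2v_j}.
\end{equation}
Our upper bounds use shift learners. The lower bound of Section \ref{sec:lower} holds for all $T$-round learners.

\section{Reaching the optimal certificate}

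The first result shows that shifts can reproduce any posterior up to the noise of the last draw. For $\varepsilon\in(0,1)$, let $\rho_1(\varepsilon)=1/\varepsilon$ and, for $T\ge2$,
\[
\rho_T(\varepsilon)=\min\left\{\varepsilon^{-1/T},\ \frac{\lambda-1}{\log\lambda}\right\},\qquad \lambda=\varepsilon^{-1/(T-1)}.
\]

\begin{theorem}\label{thm:simulate}
For every $T\ge1$ and $\varepsilon\in(0,1)$ there is a schedule with $v_T=\varepsilon$, whose law depends only on $T$ and $\varepsilon$, with the following property. For every $Q^*$ with $\KL(Q^*\|P)<\infty$, some shift learner outputs $Q=\G(\mu,\varepsilon I)$ such that $\mu/\sqrt{1-\varepsilon}$ has law exactly $Q^*$ and
\[
\E C\le\rho_T(\varepsilon)\,\KL(Q^*\|P).
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:upper}.\end{proof}

The expected risk of $Q$ is thus the risk of $\sqrt{1-\varepsilon}\,\theta+\sqrt\varepsilon\,g$, with $\theta\sim Q^*$ and $g\sim P$ independent. Table \ref{tab:rho} shows how quickly the factor approaches one.

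\begin{table}[h]
\centering
\caption{The factor $\rho_T(\varepsilon)$, rounded. It does not depend on the dimension, the model or the loss.}
\label{tab:rho}
\begin{tabular}{cccccc}
\toprule
$\varepsilon$ & $T=1$ & $T=2$ & $T=5$ & $T=21$ & $T=101$\\
\midrule
$10^{-2}$ & $10^2$ & $10$ & 1.88 & 1.12 & 1.02\\
$10^{-4}$ & $10^4$ & $10^2$ & 3.91 & 1.27 & 1.05\\
$10^{-8}$ & $10^8$ & $10^4$ & 21.5 & 1.64 & 1.10\\
\bottomrule
\end{tabular}
\end{table}

Both extremes of Theorem \ref{thm:simulate} are classical. The case $T=1$ follows from the transportation inequality of \citet{talagrand}, and the limit $T\to\infty$ is the entropy formula of \citet{follmer}; see also \citet{lehec}. Our learner predicts the total displacement of F\"ollmer's process, and spreads each revision of that prediction over the rounds that remain. The schedule is a geometric grid with a random offset, a device from online bidding \citep{chrobak}.

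Geometric grids and related martingale identities are also used for diffusion samplers. The closest result we know is that of \citet{aghapour}. They bound the discretization error additively, in terms of the Shannon entropy of a discrete target. Here the target is arbitrary, the law of the mean is exact, and the overhead is a multiple of the KL divergence. That multiple cannot be improved in general.

\begin{proposition}\label{prop:sharp}
Let $Q^*=\G(0,\varepsilon I_D)$, so that $\KL(Q^*\|P)\le\frac D2\log(1/\varepsilon)$. Any shift learner with $v_T=\varepsilon$ whose final mean satisfies $\mu/\sqrt{1-\varepsilon}\sim Q^*$ has
\[
\E C\ge\frac D2\Big(T\big((2\varepsilon)^{-1/T}-1\big)-1\Big).
\]
\end{proposition}
\begin{proof}See Appendix \ref{app:upper}.\end{proof}

If $T\to\infty$ and $\varepsilon^{-1/T}\to\lambda>1$, the lower and upper bounds on $\E C/\KL(Q^*\|P)$ both tend to $(\lambda-1)/\log\lambda$.

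\subsection{ReLU networks and the zero-one loss}

From now on the loss is the zero-one loss. Consider a network with $H$ layers and $N$ units in total. The pre-activation of each unit is a bias plus a weighted sum of inputs and of outputs of earlier layers. Hidden units apply the ReLU. The prediction is the index of the largest pre-activation in the last layer, with ties broken in a fixed order. Each weight and bias is an affine function of $\theta$, which allows convolutions, skip connections and frozen weights. Define
\[
\Gamma=(3HN)^{H+1},\qquad k_S(p)=-\log P\big(\LS(\theta)\le p\big),\qquad \Psi_T(k)=\frac T2\big(e^{2k/T}-1\big).
\]
Conditioning $P$ on $\{\LS\le p\}$ gives a posterior with empirical risk at most $p$ and penalty $k_S(p)$. The next theorem gives the price of matching that risk with Gaussians.

\begin{theorem}\label{thm:relu}
Fix $T\ge1$, $k>0$ and $\zeta\in(0,1]$, and let $k'=k+\log(\Gamma/\zeta)$. Use the schedule of Theorem \ref{thm:simulate} with $\varepsilon=e^{-2k'}$. For every sample and every $p$ with $k_S(p)\le k$, some shift learner satisfies
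\[
\E\LS(Q)\le p+\zeta,\qquad \E C\le\rho_T(\varepsilon)\,k_S(p)\le\min\big\{ke^{2k'/T},\ \Psi_{T-1}(k')\big\},
\]
where the second term of the minimum is omitted if $T=1$.
\end{theorem}
\begin{proof}See Appendix \ref{app:upper}.\end{proof}

\begin{corollary}\label{cor:optimal}
Fix $b\in(0,1)$ and $\eta\in(0,1]$, and let
\[
T\ge1+\frac2\eta\left(n\log\frac1{1-b}+\log(n\Gamma)\right).
\]
There are a schedule and a shift learner such that
\[
\E\,B\big(\LS(Q),C\big)\le\inf_{Q^*}B\Big(\LS(Q^*)+\tfrac1n,\ (1+\eta)\KL(Q^*\|P)+2\log(n+1)+1\Big)
\]
on every sample for which the right-hand side is less than $b$. The infimum is over all distributions on $\R^D$.
\end{corollary}
\begin{proof}See Appendix \ref{app:upper}.\end{proof}

The size of the network enters only through the number of rounds, and only as $H\log(HN)$.

\section{A lower bound for every number of rounds}\label{sec:lower}

The worst case of Theorem \ref{thm:relu} already occurs for a linear classifier with one frozen weight,
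\[
h_\theta(x_0,x)=\mathbf 1\{x_0+\langle\theta,x\rangle>0\},
\]
which is a network with $H=1$ and $N=2$. Let $\dd=(1,\dots,1)/\sqrt D$. The data distribution gives probability $1/2$ to the input $(w,\dd)$ with label $1$, and probability $1/2$ to the input $(-w,\dd)$ with label $0$. Both are classified correctly on the slab
\[
A=\{\theta:-w<\langle\theta,\dd\rangle\le w\},
\]
and exactly one is classified correctly outside it. Hence $L(Q)=(1-Q(A))/2$. We choose $w$ so that $P(A)=e^{-k}$ and call this the \emph{slab problem}.

\begin{theorem}\label{thm:lower}
Let $T\ge1$, $t\ge1$, $k\ge36t$ and $D\ge24\,T\,\Psi_T(k)$. In the slab problem, for every sample, every schedule and every $T$-round learner,
\[
\Pr\Big(Q(A)\ge e^{-t}\ \text{ and }\ C\le\Psi_T\big(k-6\sqrt{kt}\big)\Big)\le5e^{-t}.
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

The theorem bounds the realized penalty, so it also applies to learners that gamble on favourable draws. It places no restriction on how the means and variances are computed.

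The inverse function $\Psi_T^{-1}(c)=\frac T2\log(1+2c/T)$ is the capacity of $T$ uses of a Gaussian channel with total energy $2c$. The proof adapts the sphere-packing converse for that channel. In the same analogy, the successive corrections in Theorem \ref{thm:simulate} resemble the feedback scheme of \citet{sk}.

Theorems \ref{thm:relu} and \ref{thm:lower} match in the following sense.

\begin{corollary}\label{cor:match}
Let $k\to\infty$ and $\zeta\to0$ with $\log(\Gamma/\zeta)=o(k)$, and let $T\ge1$ depend on $k$ in any way.
\begin{enumerate}
\item For every ReLU network and every sample with $k_S(p)\le k$, an expected empirical risk of at most $p+\zeta$ is attainable with $\E C\le\Psi_T((1+o(1))k)$.
\item In the slab problem with $D\ge24T\Psi_T(k)$, take any sample in which both inputs have frequency at least $1/3$. Then $k_S(0)=k$, and every $T$-round learner with $\E\LS(Q)\le\zeta$ has $\E C\ge\Psi_T((1-o(1))k)$.
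\end{enumerate}
\end{corollary}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

Since $\Psi_T(k)\ge k+k^2/T$, a penalty of $(1+\eta)k$ for a fixed $\eta\in(0,1]$ takes $\Theta(k/\eta)$ rounds in the worst case. The last result expresses the trade-off in terms of certificates.

\begin{corollary}\label{cor:hierarchy}
Fix $\gamma>0$ and $\delta$. Consider the slab problem with $k=\frac\gamma2\log n$ and $D\ge n^{\gamma+1}$, as $n\to\infty$. The optimal certificate is $O(\log n/n)$, and:
\begin{enumerate}
\item For fixed $T<\gamma$, every $T$-round learner has a certificate of at least $1/2-o(1)$, with probability tending to one.
\item For fixed $T>\gamma$, every $T$-round learner has a certificate of at least $n^{\gamma/T-1-o(1)}$, with probability tending to one. Some shift learner has an expected certificate of at most $n^{\gamma/T-1+o(1)}$.
\item For $T=\lceil\log n\rceil$, some shift learner has an expected certificate of $O(\log n/n)$.
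\end{enumerate}
\end{corollary}
\begin{proof}See Appendix \ref{app:lower}.\end{proof}

Taking $\gamma=T+\frac12$ gives a problem on which $T$ rounds certify nothing beyond chance, while $T+1$ rounds certify a vanishing risk. For $T=1$, this limit applies to every relaxation, surrogate loss, KL-modulating coefficient and split of the variance between the centre and the prior.

\section{Conclusions}

This paper has determined the worst-case price of certifying a ReLU network with diagonal Gaussians, as a function of the number of rounds in which the prior centre is drawn. With one round, the penalty can be exponential in that of the optimal posterior, and no change of objective can prevent this. With $T$ rounds it is $\Psi_T((1\pm o(1))k)$, which approaches the optimal value $k$ as $T$ grows. What remains in that limit is the prior mass of good predictors, which depends on the architecture and on $P$.

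Two questions remain open. The first is computational. Our learner uses gradients of the logarithm of a Gaussian smoothing of the target density, which is the local entropy studied by \citet{dr18a}. Proposition \ref{prop:valid} allows any approximation of these gradients, and it remains to be seen how much of the gain survives on image data. The second concerns non-diagonal covariances. A rank-one correction solves the slab problem, so the worst-case number of rounds for such families may be smaller.

\begin{thebibliography}{99}

\bibitem[Aghapour et~al.(2026)]{aghapour}
A.~Aghapour, E.~Bayraktar and Z.~Zhang. Entropy-based dimension-free convergence and loss-adaptive schedules for diffusion models. arXiv:2601.21943, 2026.

\bibitem[Blanchard and Fleuret(2007)]{blanchard}
G.~Blanchard and F.~Fleuret. Occam's hammer. In \emph{COLT}, 2007.

\bibitem[Catoni(2007)]{catoni}
O.~Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS Lecture Notes 56, 2007.

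\bibitem[Chrobak et~al.(2008)]{chrobak}
M.~Chrobak, C.~Kenyon, J.~Noga and N.~E. Young. Incremental medians via online bidding. \emph{Algorithmica}, 50, 2008.

\bibitem[Dziugaite and Roy(2017)]{dr17}
G.~K. Dziugaite and D.~M. Roy. Computing nonvacuous generalization bounds for deep (stochastic) neural networks with many more parameters than training data. In \emph{UAI}, 2017.

\bibitem[Dziugaite and Roy(2018a)]{dr18a}
G.~K. Dziugaite and D.~M. Roy. Entropy-SGD optimizes the prior of a PAC-Bayes bound. In \emph{ICML}, 2018.

\bibitem[Dziugaite and Roy(2018b)]{dr18b}
G.~K. Dziugaite and D.~M. Roy. Data-dependent PAC-Bayes priors via differential privacy. In \emph{NeurIPS}, 2018.

\bibitem[F\"ollmer(1985)]{follmer}
H.~F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems}, Springer, 1985.

\bibitem[Garc\'ia-P\'erez et~al.(2025)]{source}
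D.~Garc\'ia-P\'erez, E.~Parrado-Hern\'andez and J.~Shawe-Taylor. Some theoretical improvements on the tightness of PAC-Bayes risk certificates for neural networks. arXiv:2510.07935, 2025.

\bibitem[Kane(2011)]{kane}
D.~M. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. \emph{Computational Complexity}, 20, 2011.

\bibitem[Lehec(2013)]{lehec}
J.~Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 49, 2013. arXiv:1006.3028.

\bibitem[Maurer(2004)]{maurer}
A.~Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.

\bibitem[Maurer et~al.(2025)]{mmp}
A.~Maurer, E.~Mirzaei and M.~Pontil. Generalization of Gibbs and Langevin Monte Carlo algorithms in the interpolation regime. arXiv:2510.06028, 2025.

\bibitem[McAllester(1999)]{mcallester}
D.~A. McAllester. Some PAC-Bayesian theorems. \emph{Machine Learning}, 37, 1999.

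\bibitem[Mou et~al.(2018)]{mou}
W.~Mou, L.~Wang, X.~Zhai and K.~Zheng. Generalization bounds of SGLD for non-convex learning: two theoretical viewpoints. In \emph{COLT}, 2018.

\bibitem[P\'erez-Ortiz et~al.(2021)]{perez}
M.~P\'erez-Ortiz, O.~Rivasplata, J.~Shawe-Taylor and C.~Szepesv\'ari. Tighter risk certificates for neural networks. \emph{JMLR}, 22, 2021.

\bibitem[Picard-Weibel et~al.(2025)]{picard}
A.~Picard-Weibel, E.~Clerico, R.~Moscoviz and B.~Guedj. How good is PAC-Bayes at explaining generalisation? arXiv:2503.08231, 2025.

\bibitem[Pitas(2020)]{pitas}
K.~Pitas. Dissecting non-vacuous generalization bounds based on the mean-field approximation. In \emph{ICML}, 2020.

\bibitem[Rivasplata et~al.(2020)]{rivasplata}
O.~Rivasplata, I.~Kuzborskij, C.~Szepesv\'ari and J.~Shawe-Taylor. PAC-Bayes analysis beyond the usual bounds. In \emph{NeurIPS}, 2020.

\bibitem[Schalkwijk and Kailath(1966)]{sk}
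J.~P.~M. Schalkwijk and T.~Kailath. A coding scheme for additive noise channels with feedback, I. \emph{IEEE Trans. Inform. Theory}, 12, 1966.

\bibitem[Talagrand(1996)]{talagrand}
M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.

\bibitem[Ujv\'ary et~al.(2023)]{ujvary}
S.~Ujv\'ary, G.~Flamich, V.~Fortuin and J.~M. Hern\'andez-Lobato. Estimating optimal PAC-Bayes bounds with Hamiltonian Monte Carlo. arXiv:2310.20053, 2023.

\bibitem[Wu et~al.(2024)]{wu}
Y.-S. Wu, Y.~Zhang, B.-E. Ch\'erief-Abdellatif and Y.~Seldin. Recursive PAC-Bayes: a frequentist approach to sequential prior updates with no information loss. In \emph{NeurIPS}, 2024.

\end{thebibliography}

\appendix

\section{Proofs for Sections 2 and 3}\label{app:upper}

Throughout, $r_j=v_j+\dots+v_T$ is the variance that remains before draw $j$. Thus $1=r_0>\dots>r_T=v_T$, and these numbers determine the schedule.

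\begin{proof}[Proof of Proposition \ref{prop:valid}]
In this proof expectations include the sample. Let
\[
Y=\int e^{n\,\kl(\LS(\theta)\|L(\theta))}\,Q_0(d\theta).
\]
Condition on $S$, the schedule and the private randomness. The draws then have joint density $\prod_jq_j(z_j)$, and multiplying by $e^{-\Lambda}$ turns it into $\prod_jp_j(z_j)$. Under the latter density, the average of $Q_0$ is $P$. Therefore
\[
\E[e^{-\Lambda}Y]=\int\E_S\big[e^{n\,\kl(\LS(\theta)\|L(\theta))}\big]P(d\theta)\le2\sqrt n,
\]
because the inner expectation is at most $2\sqrt n$ for $n\ge8$ \citep{maurer}. By Markov's inequality, $\log Y\le\Lambda+\log(2\sqrt n/\delta)$ with probability at least $1-\delta$. Convexity of $\kl$ and the Donsker--Varadhan inequality give $n\,\kl(\LS(Q)\|L(Q))\le\KL(Q\|Q_0)+\log Y$, which completes the proof.
\end{proof}

The same change of measure gives $\E e^{-\Lambda}=1$ for each fixed sample. Since $C\ge\Lambda$, it follows that
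\begin{equation}\label{eq:negative}
\Pr(\Lambda<-t)\le e^{-t}\quad(t\ge0),\qquad \E\max\{-C,0\}\le1.
\end{equation}

We use the following result of \citet{follmer}; see \citet[Theorem 2 and Lemmas 10 and 11]{lehec}.

\begin{lemma}[F\"ollmer]\label{lem:follmer}
Let $\tau>0$ and let $\nu$ have finite divergence from $\G(0,\tau I)$. There are a filtration $(\F_t)$, an $(\F_t)$-Brownian motion $(W_t)_{t\le\tau}$ and a continuous $(\F_t)$-martingale $(u_t)_{t<\tau}$ such that $X_t=W_t+\int_0^tu_s\,ds$ satisfies
\[
X_\tau\sim\nu,\qquad \frac12\int_0^\tau\E\|u_t\|^2\,dt=\KL\big(\nu\,\|\,\G(0,\tau I)\big).
\]
\end{lemma}

The martingale property on $[0,\tau)$ needs no smoothness of the density $f=d\nu/d\G(0,\tau I)$. Indeed, $u_t=\nabla f_t(X_t)/f_t(X_t)$ with $f_t=f*\G(0,(\tau-t)I)$. The numerator is a martingale under Wiener measure, and the denominator is the density on $\F_t$ of the law of $X$ with respect to Wiener measure.

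\begin{proof}[Proof of Theorem \ref{thm:simulate}]
Let $\tau=1-\varepsilon$, and let $\nu$ be the law of $\sqrt\tau\,\theta$ for $\theta\sim Q^*$. By scaling, $\KL(\nu\|\G(0,\tau I))=\KL(Q^*\|P)$. Apply Lemma \ref{lem:follmer}. Fix for now a schedule with $r_T=\varepsilon$, and set $t_j=1-r_j$, so that $0=t_0<\dots<t_T=\tau$.

\emph{The learner.} Define
\[
U=\int_0^\tau u_t\,dt,\qquad U_j=\E[U\mid\F_{t_j}],\qquad \Delta_j=U_j-U_{j-1},\qquad s_j=v_j\sum_{i=0}^j\frac{\Delta_i}{r_i},
\]
for $0\le j\le T$, with $U_{-1}=0$. The shift $s_j$ is $\F_{t_j}$-measurable. For $j<T$, the increment $g_j=W_{t_{j+1}}-W_{t_j}$ has law $p_j$ and is independent of $\F_{t_j}$.

A learner can realize these variables as follows. Before round $j$ it holds the process up to time $t_j$, and it chooses $q_j=\G(s_j,v_jI)$. When $z_j$ is revealed, it extends the process to time $t_{j+1}$ by sampling from its conditional law given the past and given $g_j=z_j-s_j$. By induction, the process it builds has the law in Lemma \ref{lem:follmer}.

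Since $\sum_{j\ge i}v_j=r_i$, we have $\sum_js_j=\sum_i\Delta_i=U$. The final mean is therefore
\[
\mu=m_T+s_T=W_\tau+U=X_\tau\sim\nu.
\]

\emph{The penalty.} The $\Delta_i$ are martingale increments, hence orthogonal in $L^2$. By \eqref{eq:energy},
\begin{equation}\label{eq:orth}
\E C=\frac12\sum_{j=0}^Tv_j\sum_{i=0}^j\frac{\E\|\Delta_i\|^2}{r_i^2}=\frac12\sum_{i=0}^T\frac{\E\|\Delta_i\|^2}{r_i}.
\end{equation}
The function $t\mapsto\E\|u_t\|^2$ is nondecreasing and integrable on $[0,\tau)$, so it is finite there. It is continuous because $u$ is a continuous square-integrable martingale. Let $\omega$ be the measure on $[0,\tau)$ with $\omega([0,t])=\E\|u_t\|^2$. It does not depend on the schedule. Fubini's theorem gives
\begin{equation}\label{eq:klomega}
\KL(Q^*\|P)=\frac12\int(\tau-x)\,\omega(dx).
\end{equation}
By the martingale property, $U_j=\int_0^\tau u_{s\wedge t_j}\,ds$ and $\E\langle u_s,u_{s'}\rangle=\omega([0,s\wedge s'])$. Fubini's theorem again gives
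\[
\E\|U_j\|^2=\int_{[0,t_j]}(\tau-x)^2\,\omega(dx).
\]
For $r\in[\varepsilon,1]$, let $R(r)$ be the largest $r_i$ that does not exceed $r$. Then $R(1)=r_0$, and $R(1-x)=r_i$ for $x\in(t_{i-1},t_i]$. Substituting $\E\|\Delta_i\|^2=\E\|U_i\|^2-\E\|U_{i-1}\|^2$ in \eqref{eq:orth},
\begin{equation}\label{eq:costomega}
\E C=\frac12\int\frac{(\tau-x)^2}{R(1-x)}\,\omega(dx)\le\frac12\int\frac{1-x}{R(1-x)}\,(\tau-x)\,\omega(dx).
\end{equation}

\emph{The schedule.} By \eqref{eq:klomega} and \eqref{eq:costomega}, it suffices to find a schedule for which $r/R(r)$ has mean at most $\rho_T(\varepsilon)$ for every $r\in[\varepsilon,1]$. The choice $r_j=\varepsilon^{j/T}$ gives $r/R(r)\le\varepsilon^{-1/T}$.

For $T\ge2$, we may instead draw $V$ uniformly from $(0,1)$ and set $r_j=\lambda^{V-j}$ for $1\le j\le T-1$. These are all the points of $\{\lambda^{V+i}:i\in\mathbb Z\}$ that lie in $(\varepsilon,1)$. Let $R'(r)$ be the largest point of that infinite set not exceeding $r$. Then $R(r)\ge R'(r)$, since $R'(r)$ is either one of the $r_j$ or smaller than $\varepsilon$. Moreover, $\log_\lambda(r/R'(r))$ is uniform on $[0,1)$. Hence the mean of $r/R(r)$ is at most $\int_0^1\lambda^y\,dy=(\lambda-1)/\log\lambda$. We use the better of the two schedules.
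\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
We may assume $\E C<\infty$. Condition on the schedule and put $r_{T+1}=0$. The Cauchy--Schwarz inequality gives, for $0\le j\le T$,
\[
\frac{\|s_j\|^2}{v_j}\ge\frac{\|m_j\|^2}{r_j+\varepsilon}-\frac{\|m_j+s_j\|^2}{r_{j+1}+\varepsilon}.
\]
For $j<T$ we have $\E\|m_j+s_j\|^2=\E\|m_{j+1}\|^2-Dv_j$, and $m_T+s_T=\mu$. Summing over $j$ and applying the inequality of arithmetic and geometric means,
\[
2\,\E C+\frac{\E\|\mu\|^2}{\varepsilon}\ge D\sum_{j<T}\left(\frac{r_j+\varepsilon}{r_{j+1}+\varepsilon}-1\right)\ge DT\left(\Big(\frac{1+\varepsilon}{2\varepsilon}\Big)^{1/T}-1\right).
\]
Now average over the schedule and use $\E\|\mu\|^2\le\varepsilon D$.
\end{proof}

The next lemma applies the rotation argument of \citet{kane} to ReLU networks.

\begin{lemma}\label{lem:noise}
Let $\theta$ and $g$ be independent with law $P$, and let $\theta'=\sqrt{1-\varepsilon}\,\theta+\sqrt\varepsilon\,g$. For every input $x$,
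\[
\Pr\big(h_\theta(x)\ne h_{\theta'}(x)\big)\le\Gamma\sqrt\varepsilon/4.
\]
\end{lemma}
\begin{proof}
Fix $\theta$ and $g$, and let $\theta(\phi)=\theta\cos\phi+g\sin\phi$ for $\phi$ on the circle. We cut the circle into open arcs, starting from a single cut.

Suppose that on each arc the outputs of the first $l-1$ layers are trigonometric polynomials of degree at most $l-1$. Then each pre-activation of layer $l$ is a trigonometric polynomial of degree at most $l\le H$ on that arc. It either vanishes identically or has at most $2H$ zeros. Cutting at these zeros multiplies the number of arcs by at most $1+2HN$ and establishes the hypothesis for a hidden layer $l$. In the last layer we cut at the zeros of the pairwise differences of pre-activations instead, which multiplies the number of arcs by at most $1+HN^2$. The prediction is constant on each resulting arc, and there are at most $(1+2HN)^{H-1}(1+HN^2)\le\Gamma$ cuts.

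Let $\phi_0=\arcsin\sqrt\varepsilon\le\frac\pi2\sqrt\varepsilon$. The predictions at $\phi$ and $\phi+\phi_0$ can differ only if $[\phi,\phi+\phi_0]$ contains a cut. This happens for a fraction at most $\Gamma\phi_0/(2\pi)$ of the angles $\phi$. For random $\theta$ and $g$, the pair $(\theta(\phi),\theta(\phi+\phi_0))$ has the law of $(\theta,\theta')$ for every $\phi$. Averaging over $\phi$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:relu}]
Apply Theorem \ref{thm:simulate} to $Q^*=P(\,\cdot\mid\LS\le p)$. Its divergence from $P$ is $k_S(p)$, and its density with respect to $P$ is at most $e^k$. By Lemma \ref{lem:noise}, applied to each input in the sample,
\[
\E\LS(Q)\le p+e^k\,\Gamma\sqrt\varepsilon/4\le p+\zeta.
\]
The bound on the penalty follows from $\varepsilon^{-1/T}=e^{2k'/T}$, $(\lambda-1)/\log\lambda=\Psi_{T-1}(k')/k'$ and $k_S(p)\le k\le k'$.
\end{proof}

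\begin{proof}[Proof of Corollary \ref{cor:optimal}]
Write $k_i=k_S(i/n)$. Among the indices $0\le i\le n$ with $k_i<\infty$, let $i^*$ minimize
\[
B_i=B\big((i+1)/n,\ (1+\eta)k_i+1\big).
\]
Take any $Q^*$ with finite divergence, and let $\pi_i=Q^*(\LS=i/n)$. By data processing and $P(\LS=i/n)\le e^{-k_i}$,
\[
\KL(Q^*\|P)\ge\sum_i\pi_i(k_i+\log\pi_i)\ge\sum_i\pi_ik_i-\log(n+1).
\]
The function $B$ is monotone, and it is concave for nonnegative penalties. So the expression under the infimum in the corollary is at least $\sum_i\pi_iB_i\ge B_{i^*}$.

If the infimum is less than $b$, then $B_{i^*}<b$. Since $\kl^{-1}(p,K)\ge\kl^{-1}(0,K)=1-e^{-K}$, this forces $k_{i^*}\le k:=n\log\frac1{1-b}$. Apply Theorem \ref{thm:relu} with this $k$, with $\zeta=1/n$ and with $p=i^*/n$. The schedule does not depend on the sample. The assumption on $T$ says that $\log\lambda=2k'/(T-1)\le\eta$, so $\rho_T(\varepsilon)\le(e^\eta-1)/\eta\le1+\eta$. Together with \eqref{eq:negative}, we obtain
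\[
\E\LS(Q)\le(i^*+1)/n,\qquad \E\max\{C,0\}\le(1+\eta)k_{i^*}+1.
\]
Jensen's inequality gives $\E B(\LS(Q),C)\le B_{i^*}$.
\end{proof}

\section{Proofs for Section 4}\label{app:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix the sample and the schedule. Put
\[
k_0=k-6\sqrt{kt}\ge0,\qquad k_1=k_0+t\le k,\qquad c=\Psi_T(k_0).
\]
Since $\Psi_T'\ge1$ on $[0,\infty)$,
\begin{equation}\label{eq:ct}
c+t\le\Psi_T(k_1)\le\frac{D}{24T}.
\end{equation}
We project the draws on $\dd$ and show that a successful run confines the projections to a set of small volume.

For $j<T$, let $\F_j$ contain everything up to and including the choice of $q_j$. Let $\F_T$ contain the whole run, including $Q$. Write the variances of $q_j$ as $v_j\kappa_{j1},\dots,v_j\kappa_{jD}$, and let $\kappa_j=\frac1D\sum_i\kappa_{ji}$. Then
\[
y_j:=\frac{\langle z_j,\dd\rangle}{\sqrt{v_j}}=a_j+\sqrt{\kappa_j}\,\xi_j,
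\]
where $a_j$ and $\kappa_j$ are $\F_j$-measurable and $\xi_j$ is standard Gaussian and independent of $\F_j$. The log-likelihood ratio of $\G(a_j,\kappa_j)$ to $\G(0,1)$ at $y_j$ is
\[
\ell_j=\tfrac12\big(y_j^2-\xi_j^2-\log\kappa_j\big).
\]
Set $\ell=\sum_{j<T}\ell_j$, $M=\sum_{j<T}\log\kappa_j$ and $x=2\sqrt{t/T}+2t/T$.

\medskip
\emph{Step 1: four events of probability at most $e^{-t}$ each.}

(a) The event $\Lambda<-t$. This is \eqref{eq:negative}.

(b) The event $\ell>\Lambda+t$. If $z_j$ had law $p_j$, then $y_j$ would be standard Gaussian and $e^{\ell_j}$ would have mean one. Hence $\E[e^{\ell_j}p_j(z_j)/q_j(z_j)\mid\F_j]=1$. It follows that $\E e^{\ell-\Lambda}=1$, and Markov's inequality applies.

(c) The event that $\Lambda\le c$ and $M<-1$. Let $\beta_j=\frac12\sum_i\log\cosh(\frac12\log\kappa_{ji})$. The formula for the Hellinger affinity of two Gaussians gives
\[
\E\Big[\sqrt{p_j(z_j)/q_j(z_j)}\ \Big|\ \F_j\Big]=\int\sqrt{p_jq_j}\le e^{-\beta_j},
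\]
so $\E\exp(\sum_j\beta_j-\Lambda/2)\le1$. Suppose $M<-1$. By concavity of the logarithm, the average of the $TD$ numbers $\frac12\log\kappa_{ji}$ is at most $M/(2T)<-1/(2T)$. The function $\log\cosh$ is even and convex, and $\log\cosh y\ge y^2/3$ for $|y|\le1$. With \eqref{eq:ct}, this gives
\[
\sum_{j<T}\beta_j\ge\frac{TD}2\log\cosh\frac1{2T}\ge\frac D{24T}\ge c+t.
\]
On the event in question we thus have $\sum_j\beta_j-\Lambda/2\ge t$, and Markov's inequality applies.

(d) The event $\sum_{j<T}\xi_j^2<Te^{-x}$. The Chernoff bound for a $\chi^2_T$ variable bounds its probability by $\exp(-\frac T2(x-1+e^{-x}))$. We have $x-1+e^{-x}\ge x^2/(2+x)$. Also $x(x-2t/T)\ge4t/T$, which means $x^2/(2+x)\ge2t/T$. The probability is therefore at most $e^{-t}$.

Let $E$ be the event that $Q(A)\ge e^{-t}$, that $C\le c$, and that none of (a)--(d) occurs. It remains to prove $\Pr(E)\le e^{-t}$. On $E$ we have $\Lambda\le C\le c$, and hence $M\ge-1$.

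\medskip
\emph{Step 2: the posterior.} Under $Q$, the projection $\langle\theta,\dd\rangle$ has law $\G(\bar\mu,v_T\kappa_T)$, where $v_T\kappa_T$ is the average variance of $Q$. Define $a_T$ by $\bar\mu=\langle m_T,\dd\rangle+\sqrt{v_T}\,a_T$. The formula for the divergence between Gaussians and Jensen's inequality give
\[
\KL(Q\|Q_0)\ge\frac{a_T^2}2+\frac D2(\kappa_T-1-\log\kappa_T).
\]
On $E$, the left-hand side equals $C-\Lambda\le c+t\le D/24$. This forces $\kappa_T\ge1/2$, because $\frac12(\log2-\frac12)>\frac1{24}$.

Since $Q(A)\ge e^{-t}$ on $E$, the density of the projection is at least $e^{-t}/(2w)$ at some point of $[-w,w]$. A Gaussian density with standard deviation $\sigma$ is at most $1/(\sigma\sqrt{2\pi})$ everywhere, and at most $1/(d\sqrt{2\pi e})$ at distance $d$ from its mean. Therefore $\sqrt{v_T\kappa_T}\le0.8\,we^t$ and $|\bar\mu|\le w+0.5\,we^t$. Using $\kappa_T\ge1/2$,
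\[
|\bar\mu|+\sqrt{v_T}\le w_1:=3we^t\qquad\text{on }E.
\]

Draw one more standard Gaussian $\xi_T$, independent of $\F_T$, and set $y_T=a_T+\xi_T$. Let
\[
E'=E\cap\{|\xi_T|\le1,\ a_T\xi_T\le0\},
\]
so that $\Pr(E')\ge\Pr(E)/3$. Write $y=(y_0,\dots,y_T)$ and $\xi=(\xi_0,\dots,\xi_T)$. On $E'$,
\begin{equation}\label{eq:slab}
\Big|\sum_{j=0}^T\sqrt{v_j}\,y_j\Big|=|\bar\mu+\sqrt{v_T}\,\xi_T|\le w_1,
\end{equation}
and
\[
\|y\|^2-\|\xi\|^2=M+2\ell+a_T^2+2a_T\xi_T\le M+2(\Lambda+t)+2\KL(Q\|Q_0)\le M+2(c+t).
\]
Let $\alpha=1+2(c+t)e^x/T$. Since $\|\xi\|^2\ge Te^{-x}$ on $E'$, we conclude that
\begin{equation}\label{eq:ball}
\|y\|^2\le\alpha\|\xi\|^2+M\qquad\text{on }E'.
\end{equation}

\medskip
\emph{Step 3: a volume bound.} The vector $(\sqrt{v_0},\dots,\sqrt{v_T})$ has unit length. Let $f$ be the probability density on $\R^{T+1}$ under which the component along this vector is uniform on $[-w_1,w_1]$, and the orthogonal component is an independent $\G(0,\alpha I_T)$. The product of the conditional densities of $y_j$ given $\F_j$, for $0\le j\le T$, evaluated at the observed values, is
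\[
J=(2\pi)^{-(T+1)/2}\exp\big(-\tfrac12(\|\xi\|^2+M)\big).
\]
Factor $f(y)=\prod_jf(y_j\mid y_0,\dots,y_{j-1})$. Each factor, divided by the corresponding factor of $J$, has conditional mean at most one given $\F_j$. Hence $\E[f(y)/J]\le1$.

On $E'$, inequalities \eqref{eq:slab} and \eqref{eq:ball} and the bound $M\ge-1$ give
\[
\frac{f(y)}J\ge\frac{\sqrt{2\pi}}{2w_1}\,\alpha^{-T/2}\exp\left(\frac12\Big(\|\xi\|^2+M-\frac{\|y\|^2}\alpha\Big)\right)\ge\frac{\sqrt{2\pi}}{2w_1}\,\alpha^{-T/2}e^{-1/2}.
\]
Thus $\Pr(E)\le3\Pr(E')\le12\,we^t\alpha^{T/2}$. Since $P(A)=e^{-k}\le e^{-1}$, we have $w<1/2$. The standard Gaussian density exceeds $1/3$ on $[-1/2,1/2]$, so $w\le\frac32e^{-k}$. Hence
\begin{equation}\label{eq:volume}
\Pr(E)\le18\,e^{t-k}\alpha^{T/2}.
\end{equation}

\medskip
\emph{Step 4: the size of $\alpha$.} By \eqref{eq:ct}, $\alpha\le1+e^x(e^{2k_1/T}-1)$. We claim that
\[
\tfrac T2\log\alpha\le k_1+3\sqrt{kt}.
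\]
If $T\le k$, use $\alpha\le e^{x+2k_1/T}$ and $Tx/2=\sqrt{tT}+t\le2\sqrt{kt}$. If $T>k$, Bernoulli's inequality gives $\frac T2\log\alpha\le e^xk_1$. In this case $t/k\le1/36$ implies $x\le\frac73\sqrt{t/k}\le\frac7{18}$. Hence $e^x-1\le\frac97x\le3\sqrt{t/k}$, and the claim follows from $k_1\le k$.

Substituting in \eqref{eq:volume} and using $\sqrt{kt}\ge6t$,
\[
\Pr(E)\le18\,e^{2t-3\sqrt{kt}}\le18\,e^{-16t}\le e^{-t}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:match}]
For the first part, apply Theorem \ref{thm:relu}, in which $k'=(1+o(1))k$. If $T\ge\sqrt k$, use
\[
\Psi_{T-1}(k')\le\Psi_T\big(k'T/(T-1)\big).
\]
If $T<\sqrt k$, use
\[
ke^{2k'/T}\le\Psi_T\big(k'+\tfrac T2\log(2k+1)\big).
\]
In both cases the argument of $\Psi_T$ is $(1+o(1))k$.

For the second part, $\LS(Q)\ge(1-Q(A))/3$, so Markov's inequality gives $\Pr(Q(A)<1/2)\le6\zeta$. Apply Theorem \ref{thm:lower} with $t=\log k$. With probability $1-o(1)$ we have $C>\Psi_T(k_0)$, where $k_0=(1-o(1))k$. By \eqref{eq:negative} and $\Psi_T(k_0)\ge k_0\to\infty$, it follows that $\E C\ge(1-o(1))\Psi_T(k_0)$. The factor $1-o(1)$ can be moved inside $\Psi_T$, because $\Psi_T$ is convex and vanishes at zero.
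\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:hierarchy}]
The posterior $P(\,\cdot\mid A)$ has zero empirical risk and divergence $k$, so the optimal certificate is $O(\log n/n)$.

For the lower bounds, fix $T$ and take $t=\log k$. The hypotheses of Theorem \ref{thm:lower} hold for large $n$. With probability tending to one over the sample and the run, both inputs have frequency $1/2-o(1)$ or more, and either $Q(A)<1/k$ or $C\ge n^{\gamma/T-o(1)}$. In the first case the certificate is at least $\LS(Q)\ge1/2-o(1)$. In the second it is at least $1-e^{-C/n}$. This tends to one if $T<\gamma$, and it is at least $n^{\gamma/T-1-o(1)}$ if $T>\gamma$.

For the upper bounds, let $Q^*$ be $P$ conditioned on $|\langle\theta,\dd\rangle|\le w/2$. Its divergence from $P$ is at most $k+\log2$. Apply Theorem \ref{thm:simulate} with $\varepsilon=w^2/(8\log n)$. The final mean satisfies $|\langle\mu,\dd\rangle|\le w/2$, so
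\[
\LS(Q)\le1-Q(A)\le2e^{-w^2/(8\varepsilon)}=2/n.
\]
Since $w\ge e^{-k}=n^{-\gamma/2}$,
\[
\E C\le(k+\log2)\,(8n^\gamma\log n)^{1/T}.
\]
This is $n^{\gamma/T+o(1)}$ for fixed $T$, and $O(\log n)$ for $T=\lceil\log n\rceil$. The claims follow from \eqref{eq:negative} and the refined Tolstikhin--Seldin bound of \citet{source}, which gives $\kl^{-1}(p,K)\le p+K+\sqrt{2pK}\le2(p+K)$.
\end{proof}

\end{document}
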